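\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Metric Labeling on Complete Graphs as a Similar Elements Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the similar elements problem we pick one point from each of $n$
sets, trying to keep the total distance between the chosen points
small.  Metric labeling \cite{KT02} on a complete graph also charges a
price for each choice.  Felzenszwalb \cite{F18} showed that in both
problems the cheapest star yields a solution costing at most twice the
optimum.  We give a shorter proof of these two theorems, for the same
algorithms and with no added hypotheses.

The treatment in \cite{F18} regards metric labeling as the more
general problem.  It analyzes similar elements first, and then starts
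over, carrying the label costs through a second and longer
calculation.  We go in the opposite direction.  The guarantee for
similar elements has a one-line proof that uses only the inequality
$w(a,b) \le w(p,a)+w(p,b)$, so the ``distance'' $w$ need not be
symmetric or vanish on the diagonal.  This leaves room to put the
label costs inside $w$.  Metric labeling then becomes an instance of
similar elements with exactly the same objective and the same stars,
and the second analysis is no longer needed.  The substitution also
shows how to run the labeling algorithm with $k$ labels in $O(nk^2)$
time, compared to $O(n^2k^2)$ in \cite{F18}.

The simplification lies in this reduction, and not in a new way of
estimating sums of distances.  The two estimates in our one-line proof
are a condensed form of Gusfield's ``center star'' argument
\cite{G93}, which also underlies \cite{F18} and has relatives in
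network design \cite{W80} and multi-dimensional assignment
\cite{BCS94}.  For closely related minimum-weight clique problems,
2-approximations are given in \cite{E13}, which allows vertex weights,
and in \cite{S20}.  Absorbing vertex costs into distances is also a
known device (see, e.g., \cite{GS09}).  Its usual symmetric form
changes the costs of the stars, and so leads to a different algorithm.
The one-sided form used here preserves them.  The way we write the
triangle inequality goes back to Lindenbaum's axioms for metric spaces
\cite{L26}.

\section{Similar Elements}

Fix a set $X$ and a function $w : X \times X \to \mathbb{R}$ such that
\begin{equation}
  w(a,b) \le w(p,a) + w(p,b) \qquad \text{for all } p,a,b \in X.
  \label{eqn:triangle}
\end{equation}
Every metric has this property, and we assume nothing else about $w$.

The input consists of non-empty finite sets $S_1,\ldots,S_n \subseteq
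X$, and a solution is a tuple $x \in S_1 \times \cdots \times S_n$.
The indices $i$, $j$ and $r$ always range over $\{1,\ldots,n\}$.  The
cost of $x$, and the cost of its star with root $r$, are
\begin{equation}
  c(x) = \sum_i \sum_j w(x_i,x_j), \qquad\qquad
  c^r(x) = \sum_j w(x_r,x_j).
  \label{eqn:costs}
\end{equation}
We write $x^*$ for a solution of minimum cost.

The \emph{star algorithm} finds a pair $(\hat{r},\hat{x})$ minimizing
$c^r(x)$ over all roots $r$ and solutions $x$, with ties broken
arbitrarily, and returns $\hat{x}$.  When $w$ is a metric this is the
problem and the algorithm of \cite[Section 1]{F18}, where the minimum
is taken first over $x$ and then over $r$.  Thus the following
statement includes \cite[Theorem 1]{F18}.

\begin{theorem}
  \label{thm:similar}
  If $w$ satisfies (\ref{eqn:triangle}), the output of the star
  algorithm satisfies $c(\hat{x}) \le 2c(x^*)$.
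\end{theorem}

\begin{proof}
With $p = \hat{x}_{\hat{r}}$ we have
$$\sum_i \sum_j w(\hat{x}_i,\hat{x}_j)
  \;\le\; 2 \sum_i \sum_j w(p,\hat{x}_j)
  \;\le\; 2 \sum_i \sum_j w(x^*_i,x^*_j).$$
The first step sums (\ref{eqn:triangle}) over $a=\hat{x}_i$ and
$b=\hat{x}_j$, where the two terms on the right have the same total.
The second step holds for each $i$ separately, because
$c^{\hat{r}}(\hat{x}) \le c^i(x^*)$ by the choice of
$(\hat{r},\hat{x})$.
\end{proof}

The cheapest star is found as in \cite{F18}.  Once the root $r$ and
its element $x_r = p$ are fixed, the other elements can be chosen
independently, and the least possible value of $c^r(x)$ is
\begin{equation}
  w(p,p) + \sum_{j \neq r} \min_{b \in S_j} w(p,b).
  \label{eqn:best}
\end{equation}
If no set has more than $k$ elements there are at most $nk$ pairs
$(r,p)$ to try, and each requires $O(nk)$ evaluations of $w$.

\begin{remark}
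  With constant-time access to $w$, the star algorithm takes
  $O(n^2k^2)$ time.
\end{remark}

\section{Metric Labeling on Complete Graphs}

Now the input is a metric $d$ on a set $L$ of $k$ labels, together
with a cost $m_i(t) \ge 0$ for giving label $t$ to vertex $i \in V =
\{1,\ldots,n\}$.  In \cite[Section 2]{F18} the cost of a labeling $x
\in L^n$, and the cost of its star with root $r$, are
\begin{equation}
  c(x) = \sum_j m_j(x_j) + \sum_{i<j} d(x_i,x_j), \qquad
  c^r(x) = \sum_j \frac{m_j(x_j)}{n} + \sum_{j \neq r} \frac{d(x_r,x_j)}{2}.
  \label{eqn:labeling}
\end{equation}
As before, $x^*$ minimizes $c$, and the algorithm returns the labeling
$\hat{x}$ from a pair $(\hat{r},\hat{x})$ minimizing $c^r(x)$.  The
next statement is \cite[Theorem 3]{F18}.

\begin{theorem}
  For metric labeling on a complete graph, the output of the star
  algorithm satisfies $c(\hat{x}) \le 2c(x^*)$.
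\end{theorem}

\begin{proof}
Take $X = V \times L$ and $S_i = \{i\} \times L$, so that picking an
element of $S_i$ means labeling vertex $i$.  Set
$$w\big((i,s),(j,t)\big) = \frac{d(s,t)}{2} + \frac{m_j(t)}{n}.$$
This turns both formulas in (\ref{eqn:costs}) into those in
(\ref{eqn:labeling}); in the double sum each edge occurs twice and
each label cost $n$ times.  For $p=(r,q)$, $a=(i,s)$ and $b=(j,t)$,
the term $m_j(t)/n$ cancels from (\ref{eqn:triangle}), leaving
$$\frac{d(s,t)}{2} \le \frac{d(q,s)+d(q,t)}{2} + \frac{m_i(s)}{n}.$$
This follows from the triangle inequality and $m_i(s) \ge 0$, so
Theorem~\ref{thm:similar} applies.
\end{proof}

The function $w$ above ignores the vertex in its first argument.
Hence the minima in (\ref{eqn:best}) do not depend on the root, and
need to be computed only once.  In $O(nk^2)$ time we tabulate, for all
$j \in V$ and $q \in L$,
$$f_j(q) = \min_{t \in L} \left( \frac{d(q,t)}{2} + \frac{m_j(t)}{n} \right),
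  \qquad\qquad F(q) = \sum_j f_j(q).$$
For $p=(r,q)$ the value of (\ref{eqn:best}) is $m_r(q)/n + F(q) -
f_r(q)$, so the best pair $(r,q)$ is found in $O(nk)$ further time.
We then give label $q$ to vertex $r$, and a label attaining $f_j(q)$
to every other vertex $j$.

\begin{remark}
  With constant-time access to $d$ and the label costs, the star
  algorithm for metric labeling on a complete graph takes $O(nk^2)$
  time.
\end{remark}

\end{document}
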